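# When local conditions suffice for a complex or vector minimax approximation

Claude

*Autonomous unpublished manuscript*

Let $\phi(x,\lambda)$ be a complex or vector valued approximating function with finitely many real parameters, none of them redundant. Suppose that $x$ ranges over a connected compact metric space with more than one point, and that $\partial\phi/\partial\lambda$ is continuous and everywhere has rank at least two. We prove that the first-order conditions for a minimax approximation are sufficient for every continuous $f$ if and only if a change of parameters turns $\phi$ into a linear expression divided by a *real, positive* linear expression. If this is impossible, and $\phi$ has three continuous derivatives in $\lambda$, then some $f$ has infinitely many isolated local best approximations, none of which is best. For a complex valued family that is holomorphic in non-redundant parameters, on any compact metric space, the conditions are sufficient only when the family is linear.

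## 1. Introduction

Curtis and Powell (1966) found conditions which the parameters of a minimax approximation must satisfy, however non-linearly they enter. They closed by doubting that a general condition of this local kind could be sufficient. For some families it is, for instance the real families of Rice (1960). One would like to know all such families, because for them a local calculation certifies a best approximation. This paper answers the question for complex and vector values, under the assumptions of Section 4.

Meinardus and Schwedt (1964) gave the first-order conditions for complex approximation, and proved them sufficient for "asymptotically convex" families. Brosowski and Wegmann (1970) characterized by an abstract regularity property the sets for which Kolmogorov's criterion is necessary; see also Braess (1986). These results test a given family, but they do not list the families that pass.

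The standard non-linear family that passes is a quotient with a real positive denominator. It underlies the convex methods of Kahl and Hartley (2008) in computer vision and of Sou, Megretski and Daniel (2008) in model reduction. Complex rational functions behave badly. Best approximations need not be unique (Saff and Varga, 1977; Gutknecht and Trefethen, 1983), and there may be infinitely many (Ruttan, 1977). They are therefore certified by separate global tests (Ruttan, 1985; Zhang, 2026).

The trouble is not caused by poles. Consider

$$ix\approx\lambda+ix\lambda^2,\qquad -1\le x\le 1,\quad \lambda\in\mathbb C,\ |\lambda|<\tfrac12 .$$

At $\lambda=0$ the largest errors are $+i$ and $-i$, at $x=1$ and $x=-1$, and $\partial\phi/\partial\lambda=1$ at both points. No change in $\lambda$ reduces both to first order. Nevertheless $\lambda=0.4$ lowers the maximum error from $1$ to $0.9304$. No such example exists for the equally non-linear family $\lambda/(1+x\operatorname{Re}\lambda)$.

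We show that a real denominator is the only way to avoid the trouble. Every other sufficiently smooth family has no bound at all on the number of its false minima. This contrasts with real exponential sums on an interval, for which the number of local best approximations is bounded in terms of the order (Braess, 1986).

The proof borrows two ideas from the geometry of paths: the third-derivative test of Douglas (1928), and the curvature calculation of Weyl (1921). Guo et al. (2026) prove a result in the same spirit, that a spray with enough totally geodesic hypersurfaces is projectively flat. The last step of Lemma 2 is a case of the criterion of Zaslavsky (1975) for an arrangement of hyperplanes to have a bounded region. Everything needed from these ideas is proved below.

## 2. Notation

The range of $x$ is $S$ and the range of $\lambda$ is $L$. The continuous functions $f$ and $\phi$ take values in Euclidean space $\mathbb R^m$, and $\mathbb C$ is identified with $\mathbb R^2$. The maximum error is

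$$h(\lambda)=\|f-\phi(\cdot,\lambda)\|=\max_{x\in S}|f(x)-\phi(x,\lambda)| .$$

At a given $\lambda$, $A_x$ is the $m\times n$ matrix $\partial\phi(x,\lambda)/\partial\lambda$, and $T$ is the space of functions $x\mapsto A_xy$, $y\in\mathbb R^n$. The second derivative of $\phi(x,\lambda+tw)$ at $t=0$ is $B_x(w)$. The exterior product $a\wedge b$ vanishes exactly when $a$ and $b$ are linearly dependent.

The point $\lambda$ is *stationary* if there are points $\xi_1,\dots,\xi_r$ of maximum error, with errors $e_1,\dots,e_r$, and weights $\nu_i>0$ such that

$$\sum_i\nu_i\,e_i^{\mathsf T}A_{\xi_i}=0. \tag{1}$$

For $m=1$ this contains both conditions of Curtis and Powell. The point is *best* if it minimizes $h$ on $L$, and *locally best* if it does so on a neighbourhood. It is *sharp* if $h(\lambda')\ge h(\lambda)+c|\lambda'-\lambda|$ near $\lambda$, for some $c>0$. Sharp points are locally best, and it is standard that locally best points are stationary.

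The family is *linear-fractional* if

$$\phi(x,\lambda)=\frac{p(x,\theta)}{q(x,\theta)}=\frac{p_0(x)+\sum_{j=1}^n\theta_jp_j(x)}{q_0(x)+\sum_{j=1}^n\theta_jq_j(x)},\qquad\theta=\theta(\lambda). \tag{2}$$

Here $\theta:L\to\mathbb R^n$ is continuously differentiable with non-singular Jacobian. The $p_j:S\to\mathbb R^m$ and $q_j:S\to\mathbb R$ are continuous, and the denominator is positive on $S\times L$.

## 3. The theorems

The letters refer to Section 4. Briefly, (a) says that the parameters enter differentiably and without redundancy, (b) that $S$ is connected, (c) that $A_x$ has rank at least two, and (d) that there are three derivatives.

**Theorem 1.** Assume (a)–(d). Exactly one of the following holds.

(I) The family is linear-fractional, and for every continuous $f$ every stationary point is best.

(II) For some continuous $f$ there are infinitely many sharp points, none of which is best. For each $N$, every continuous function close enough to this $f$ has at least $N$ locally best points which are not best.

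**Theorem 2.** Assume only (a)–(c). The following are equivalent.

1. For every continuous $f$, every stationary point is best.
2. For every continuous $f$, every sharp point is best.
3. The family is linear-fractional.

**Theorem 3.** Let $\phi$ be complex valued and holomorphic in $\lambda\in L\subset\mathbb C^k$, and assume (a). Stationary points are best for every continuous $f$ if and only if the family lies in a complex affine space of dimension $k$. If it does not, and (b) and (c) hold, then (II) holds.

## 4. Assumptions made in proving the theorems

(a) $S$ is a compact metric space. $L$ is a connected open subset of $\mathbb R^n$, or a connected $n$-dimensional manifold, in which case formulae refer to local coordinates. The function $\phi$ and its first derivatives in $\lambda$ are continuous in $(x,\lambda)$. For each $\lambda$, if $A_xy=0$ for all $x$ then $y=0$.

(b) $S$ is connected and has more than one point.

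(c) $A_x$ has rank at least two for every $x$ and $\lambda$.

(d) The derivatives of $\phi$ in $\lambda$ up to the third order are continuous in $(x,\lambda)$.

No differentiability in $x$ is required. For a holomorphic family $n=2k$, (d) is automatic, and (c) says that $A_x\ne0$. Section 10 shows that neither (b) nor (c) can be omitted from Theorems 1 and 2.

## 5. Three lemmas

Fix $\lambda$ and assume (a)–(c). We treat $w=(w_1,\dots,w_n)$ as a vector of indeterminates and work in the field $K=\mathbb R(w_1,\dots,w_n)$. Put

$$\Omega_x=\{\sigma^{\mathsf T}A_x:\ \sigma\in K^m,\ \sigma\cdot A_xw=0\}.$$

A vector $Y\in K^n$ is annihilated by $\Omega_x$ exactly when $A_xY\wedge A_xw=0$. By (c), $\Omega_x\neq0$.

One remark is used repeatedly. Suppose that each term of an identity is a fixed rational function multiplied by a continuous real function of $x$. Then the identity holds on a closed subset of $S$, as one sees by clearing denominators and comparing coefficients.

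When (d) holds, the decisive question is whether some $\Gamma\in K^n$ satisfies

$$\{B_x(w)-A_x\Gamma\}\wedge A_xw=0\quad\text{for all }x\in S. \tag{3}$$

Geometrically, (3) asks for a path in $L$, with initial direction $w$, along which all the curves traced by the values $\phi(x,\cdot)$ have zero initial curvature.

**Lemma 1.**

(i) Let $U_1,U_2$ be $K$-subspaces with $U_1\cap U_2=0$. If every $\Omega_x$ lies in $U_1\cup U_2$, then one of $U_1,U_2$ contains them all.

(ii) Let $v:S\to\mathbb R^m$ be continuous and $Y\in K^n$. If $v(x)-A_xY=\gamma_xA_xw$ with $\gamma_x\in K$ for all $x$, then $\gamma_x$ is independent of $x$, and $v\in T$. The spaces $\Omega_x$ together span the annihilator of $w$.

(iii) Assume (d), suppose that (3) is soluble, and fix $x_0\in S$. There are a unique real quadratic map $\Gamma$ and unique real linear forms $\beta_x$ such that

$$B_x(w)=A_x\Gamma(w)+2\beta_x(w)A_xw,\qquad\beta_{x_0}=0. \tag{4}$$

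*Proof.* (i) Each $\Omega_x$ is a non-zero subspace, so it lies in exactly one $U_j$. It lies in $U_j$ if and only if $A_xY\wedge A_xw=0$ for every $Y$ annihilated by $U_j$. Thus $S$ is divided into two disjoint closed sets, and one is empty.

(ii) Differentiate with respect to $w$, and multiply on the left by $\sigma^{\mathsf T}$, where $\sigma\cdot A_xw=0$. This gives $-\omega Y'=\gamma_x\omega$ for $\omega\in\Omega_x$, where $Y'$ is the Jacobian matrix. Hence $\gamma_x$ is one of the finitely many eigenvalues of $-Y'$. Each value is taken on a closed set, so $\gamma_x=\gamma$ is constant by (b).

Now $v(x)=A_x(Y+\gamma w)$. A real linear system soluble over $K$ is soluble over $\mathbb R$, so $v\in T$. When $v=0$, (a) gives $Y=-\gamma w$, which proves the last assertion.

(iii) Let $\Gamma$ solve (3), and write $B_x(w)-A_x\Gamma=\alpha_xA_xw$ with $\alpha_x\in K$. Differentiate three times in a direction $y$, a new vector of indeterminates. With $D(y)=\partial_y^3\Gamma$ and $\kappa_x(y)=\partial_y^2\alpha_x$, we obtain

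$$\{A_xD(y)+3\kappa_x(y)A_xy\}\wedge A_xw=0. \tag{5}$$

Therefore $\omega(D(y))=-3\kappa_x(y)\,\omega(y)$ for $\omega\in\Omega_x$.

Only finitely many quadratic forms $\kappa_x$ can arise in this way. To see this, work over the algebraic closure of $K$, and consider the set $Z$ of projective classes of linear forms $\omega$ for which $\omega(y)$ divides $\omega(D(y))$. In the chart $\omega_j=1$, divide with respect to $y_j$. The coefficients of the quotient and of the remainder are polynomials in $\omega$. So $Z$ is a closed subvariety of projective space, and the coefficients of the quotient are regular functions on it. Such functions take only finitely many values.

Equation (5) determines $\kappa_x$, so each value is taken on a closed subset of $S$. By (b), $\kappa_x$ is independent of $x$. Hence $\alpha_x-\alpha_{x_0}$ has zero second derivatives, and is a polynomial of degree at most one. Put $\Gamma_1=\Gamma+\alpha_{x_0}w$. Then

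$$A_x\Gamma_1=B_x(w)-(\alpha_x-\alpha_{x_0})A_xw$$

is a polynomial for every $x$, so $\Gamma_1$ is a polynomial by (a). The terms of degree two give (4). Uniqueness follows on applying (ii), with $v=0$, to the difference of two solutions. ∎

**Lemma 2.** Assume (d), and suppose that (3) is not soluble. Then there are real vectors $w,z$, points $x_1,\dots,x_r$ and unit vectors $\sigma_1,\dots,\sigma_r$ such that

$$A_{x_i}w\ne0,\qquad\sigma_i\cdot A_{x_i}w=0,\qquad\sigma_i\cdot\{B_{x_i}(w)+A_{x_i}z\}>0\quad\text{for all }i, \tag{6}$$

$$\min_i\ \sigma_i\cdot A_{x_i}y<0\quad\text{for every }y\notin\mathbb Rw. \tag{7}$$

*Proof.* Condition (3) is the system of linear equations $\omega(\Gamma)=b$, where

$$\omega=\sigma^{\mathsf T}A_x,\qquad b=\sigma\cdot B_x(w),\qquad\sigma\cdot A_xw=0 .$$

We may keep only equations with $\omega\ne0$, because for each $x$ the corresponding $\sigma$ span all the others.

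By Lemma 1(ii), the forms $\omega$ include a basis of the annihilator of $w$. Join two members of this basis if both occur in the expansion of some $\omega$. By Lemma 1(i) the resulting graph is connected. Select finitely many equations which include the basis, produce all the edges, and are inconsistent. Then give $w$ a real value outside a suitable algebraic hypersurface, so that these properties persist and $A_{x_i}w\neq0$.

We obtain non-zero real forms $\omega_i$ and numbers $b_i$ such that:

- the $\omega_i$ span the annihilator of $w$;
- they cannot be divided into two non-empty classes with independent spans;
- the equations $b_i+\omega_i(z)=0$ are inconsistent.

For positive weights $\nu_i$, minimize $\sum\nu_i\rho_i^2$ over $z\in\mathbb R^n/\mathbb Rw$, where $\rho_i=b_i+\omega_i(z)$. The optimal residuals are rational functions of $\nu$, not all zero, and

$$\sum_i\nu_i\rho_i\omega_i=0. \tag{8}$$

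Let $I$ be the set of indices for which $\rho_i$ is not identically zero. Choose $\nu$ so that $\rho_i\ne0$ for all $i\in I$. Differentiating (8) gives

$$\partial\rho_i/\partial\nu_j=-\rho_j\langle\omega_i,\omega_j\rangle ,$$

where the inner product is the one dual to the positive definite form $\sum\nu_i\omega_i^2$. So $\omega_i$ and $\omega_j$ are orthogonal when $i\notin I$ and $j\in I$. By the second property above, $I$ contains every index.

Normalize the $\sigma_i$, choosing their signs to make every $\rho_i$ positive. This gives (6). If all $\omega_i(y)\ge0$, then (8) makes them all zero, so $y\in\mathbb Rw$. This gives (7). ∎

The third lemma needs only (a).

**Lemma 3.** Put $\Delta=\phi(\cdot,\lambda')-\phi(\cdot,\lambda)$. Let $x_1,\dots,x_r$ be distinct points and $\sigma_i$ unit vectors with $\sigma_i\cdot\Delta(x_i)>0$. Then there is a continuous $f$ for which $h(\lambda')<h(\lambda)$ and the error of $\phi(\cdot,\lambda)$ at $x_i$ is $h(\lambda)\sigma_i$.

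*Proof.* Take a continuous $g$ with $g(x_i)=\sigma_i$ and $|g|<1$ elsewhere. Put $f=\phi(\cdot,\lambda)+Hg$. For some $\delta>0$ we have $g\cdot\Delta\ge\delta$ on a neighbourhood of the $x_i$, and $|g|\le1-\delta$ outside it. In both regions $|Hg-\Delta|<H$ when $H$ is large. ∎

## 6. Proof of Theorem 1

*Linear-fractional families.* Suppose that (2) holds and that $h(\lambda')<h(\lambda)$. Put $\Delta=\phi(\cdot,\lambda')-\phi(\cdot,\lambda)$, $\theta=\theta(\lambda)$ and $\theta'=\theta(\lambda')$. Let $y$ be the direction at $\lambda$ which the Jacobian of $\theta$ maps to $\theta'-\theta$. Differentiating (2) gives

$$A_xy=\frac{q(x,\theta')}{q(x,\theta)}\,\Delta(x). \tag{9}$$

At a point of maximum error $|e_i-\Delta(\xi_i)|<|e_i|$, so $e_i\cdot\Delta(\xi_i)>0$. Hence $e_i\cdot A_{\xi_i}y>0$ for all $i$, and (1) is impossible. This is the classical argument, and it uses only first derivatives.

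Thus (I) and (II) exclude each other. It remains to show that one of them holds.

*First case: (3) is soluble at every $\lambda$.* Lemma 1(iii) gives $\Gamma$ and $\beta_x$ at each $\lambda$, with the same $x_0$ throughout.

These depend differentiably on $\lambda$. Indeed, at a given $\lambda$, finitely many points $x$, including $x_0$, suffice to determine $\Gamma$ from (4). The corresponding linear system for $\Gamma$ and the $\beta_x$ has full column rank, and this remains true nearby. By (d) its coefficients are continuously differentiable, so $\Gamma$ is too. Equation (4) then shows that $\beta_x$ and its first derivatives in $\lambda$ are continuous in $(x,\lambda)$.

By uniqueness, the coefficients of $\Gamma$ transform as those of a symmetric connexion $\nabla$ on $L$. Equation (4) reads

$$\nabla^2\phi(a,b)=\beta_x(a)A_xb+\beta_x(b)A_xa. \tag{10}$$

Put $P_x(b,c)=(\nabla_c\beta_x)(b)-\beta_x(b)\beta_x(c)$. Differentiate (10) covariantly in the direction $c$, and subtract the same expression with $a$ and $c$ interchanged. If $R$ is the curvature of $\nabla$, the result is

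$$-A_xR(c,a)b=\{P_x(a,c)-P_x(c,a)\}A_xb+P_x(b,c)A_xa-P_x(b,a)A_xc .$$

Set $b=c=w$ and $J(w)a=-R(w,a)w$. Then

$$A_xJ(w)a=P_x(w,w)A_xa+\{P_x(a,w)-2P_x(w,a)\}A_xw. \tag{11}$$

Regard $w$ as indeterminate again. By (11), $\omega J(w)=P_x(w,w)\,\omega$ for $\omega\in\Omega_x$. So $P_x(w,w)$ is an eigenvalue of a matrix which does not involve $x$. By continuity and (b) it is independent of $x$, and it vanishes because $\beta_{x_0}=0$.

Thus $P_x$ is skew, and (11) becomes $A_xJ(w)a=3P_x(a,w)A_xw$. By Lemma 1(ii), $P_x(a,w)$ is also independent of $x$, and so is zero. We have proved that

$$\nabla\beta_x=\beta_x\otimes\beta_x. \tag{12}$$

In particular $\beta_x$ is closed. On the universal cover of $L$, define $q=\exp(-\int\beta_x)$, integrating from a fixed base point, and put $p=q\phi$. From (10) and (12),

$$\nabla^2q=0,\qquad\nabla^2p=0 .$$

A function with $\nabla^2g=0$ is determined by its value and gradient at one point. The gradients of $q(x,\cdot)$ and of the components of $p(x,\cdot)$, as $x$ varies, span the whole cotangent space at every point, by (a). Hence the solutions of $\nabla^2g=0$ have a basis $1,\theta_1,\dots,\theta_n$ in which the $d\theta_j$ are everywhere independent. Expanding $p$ and $q$ in this basis gives (2) on the cover. The coefficients are continuous in $x$, since they are determined by values and gradients at the base point.

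If two points of the cover give the same function $\phi$, then (9) and (a) show that they have the same $\theta$. So $\theta$ is defined on $L$ itself, and (I) holds.

*Second case: (3) is not soluble at some $\lambda_0$.* Take the data of Lemma 2. It is enough to test (7) on unit vectors orthogonal to $w$. Consequently (6) and (7) survive small changes in $x_i$, $\lambda_0$ and $w$, provided $\sigma_i$ is adjusted to stay orthogonal to $A_{x_i}w$. Since $S$ has no isolated points, we may suppose the $x_i$ distinct.

Put

$$\lambda(t)=\lambda_0+tw+\tfrac12t^2z,\qquad u_t=\phi(\cdot,\lambda(t)),$$

and let dots denote derivatives in $t$. Choose continuous unit vectors $\sigma_i(t)$ orthogonal to $\dot u_t(x_i)$, with $\sigma_i(0)=\sigma_i$. By (6) and Taylor's theorem there are $\tau,c,C>0$ such that, for $|s|,|t|\le\tau$,

$$\sigma_i(t)\cdot\{u_s(x_i)-u_t(x_i)\}\ge c(s-t)^2,\qquad\|u_s-u_t\|\le C|s-t| .$$

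We take $\tau$ so small that $\dot u_t(x_i)\neq0$, that $\lambda(t)$ is one-to-one, and that (7) holds at $\lambda(t)$ with $\dot\lambda(t)$ and $\sigma_i(t)$ in place of $w$ and $\sigma_i$. If $H\ge C^2/c$, then

$$|u_t(x_i)+H\sigma_i(t)-u_s(x_i)|^2\le H^2-Hc(s-t)^2. \tag{13}$$

Fix such an $H$, large enough that $H'=(H^2-\tfrac12Hc\tau^2)^{1/2}$ is real and exceeds $C\tau$. Put $t_k=\tau/k$ for $k\ge1$. Let $W(x)$ be the set of $\zeta\in\mathbb R^m$ satisfying

$$|\zeta-u_s(x)|\le H\quad(s=0,t_1,t_2,\dots),\qquad|\zeta-u_{-\tau}(x)|\le H' .$$

It is convex, and $u_0(x)$ is an interior point, uniformly in $x$.

For each $k$ we now choose a set $X_k$ of $2r$ pairs $(\xi,\sigma)$. Begin with $\xi=x_i$ and with $\sigma$ the unit vector along

$$\sigma_i(t_k)\pm\varepsilon_k\dot u_{t_k}(x_i),\qquad0<\varepsilon_k<1/k .$$

For every $y\ne0$, one of these pairs has $\sigma\cdot A_\xi y<0$ at $\lambda(t_k)$. For otherwise, adding the inequalities for the two signs and using (7) makes $y$ a multiple of $\dot\lambda(t_k)$, and the separate inequalities then force $y=0$.

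The other values of $s$ in the definition of $W$ stay a positive distance from $t_k$. So (13) shows that, if $\varepsilon_k$ is small, the point $u_{t_k}(\xi)+H\sigma$ lies in $W(\xi)$. It does so with a uniform margin in every inequality except that for $s=t_k$, which is an identity.

Both properties persist when the points $\xi$ are moved slightly. Move them by less than $1/k$, so that all the points chosen, for all $k$, are distinct from one another and from the $x_i$. Define

$$f(\xi)=u_{t_k}(\xi)+H\sigma\quad\text{for }(\xi,\sigma)\in X_k,\qquad f(x_i)=u_0(x_i)+H\sigma_i .$$

This is a continuous function on a closed subset of $S$, with $f(x)\in W(x)$.

Extend it continuously to $S$. Wherever the extension leaves $W(x)$, draw it radially towards $u_0(x)$ until it reaches $W(x)$. This preserves continuity, because the gauge of $W(x)$ about $u_0(x)$ is the maximum of a compact family of gauges of balls, and is therefore jointly continuous. For the resulting $f$,

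$$h(\lambda(t_k))=H,\qquad h(\lambda(-\tau))\le H'<H .$$

Moreover, for $\lambda$ near $\lambda(t_k)$ and some $c_k>0$,

$$\max_{X_k}|f(\xi)-\phi(\xi,\lambda)|\ \ge\ H+\max_{X_k}\big[-\sigma\cdot\{\phi(\xi,\lambda)-u_{t_k}(\xi)\}\big]\ \ge\ H+c_k|\lambda-\lambda(t_k)|. \tag{14}$$

So every $\lambda(t_k)$ is sharp, and none is best.

Finally, fix $N$, and take disjoint closed balls about $\lambda(t_1),\dots,\lambda(t_N)$ in which (14) holds. Let $g$ be a continuous function such that, for all $k\le N$,

$$|g-f|<\varepsilon\ \text{ at the points of }X_k,\qquad\|g-u_{t_k}\|<H+\varepsilon,\qquad\|g-u_{-\tau}\|<H'+\varepsilon. \tag{15}$$

If $\varepsilon$ is small, the maximum error for $g$ is less at the centre of each ball than anywhere on its boundary. It is also less at $\lambda(-\tau)$ than anywhere in the balls. Each ball therefore contains a locally best point which is not best. Since $\|g-f\|<\varepsilon$ implies (15), (II) holds. ∎

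## 7. Proof of Theorem 2

Section 6 shows that statement 3 implies statement 1, and statement 1 implies statement 2. Assume statement 2. We prove that the family is analytic in suitable parameters, so that Theorem 1 can be applied.

First we show that, for any $\lambda,\lambda'\in L$, there is $y\ne0$ with

$$A_x(\lambda)y\wedge\{\phi(x,\lambda')-\phi(x,\lambda)\}=0\quad\text{for all }x. \tag{16}$$

Suppose not, and call the difference in braces $\Delta(x)$. Then for each unit vector $y$ there are $x$ and a unit vector $\sigma$ with $\sigma\cdot\Delta(x)>0$ and $\sigma\cdot A_xy<0$. By compactness, finitely many pairs $(x,\sigma)$ serve for all $y$, and by (b) their points may be made distinct. Lemma 3 provides an $f$ for which $\lambda$ is not best. But $\lambda$ is sharp, as in (14), which is a contradiction.

Now fix $\lambda_0$, and let $A$ and $T$ refer to it. There are real vectors $w^1,\dots,w^M$, spanning $\mathbb R^n$, with two properties.

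(α) For each $a$, if $Ay\wedge Aw^a=0$ on $S$ then $y\in\mathbb Rw^a$.

(β) Let $v$ be continuous. If for each $a$ there is $y^a$ with $(v-Ay^a)\wedge Aw^a=0$ on $S$, then $v\in T$.

Indeed, Lemma 1(ii) gives (α) for all real $w$ outside an algebraic hypersurface. Start with a basis of such vectors. By (c), the map

$$v\mapsto(Aw^a\wedge v)_a \tag{17}$$

is injective at each $x$. Hence the functions $v$ satisfying the hypothesis of (β) form a finite-dimensional space. If one of them is not in $T$, then by Lemma 1(ii) the equations $(v-AY)\wedge Aw=0$ are inconsistent over $K$. They are then inconsistent for all real $w$ outside a hypersurface. Appending such a $w$ lowers the dimension, and finitely many steps give (β).

For small $t>0$ put $\lambda^a=\lambda_0-tw^a$. Choose a bounded linear map $\ell:C(S,\mathbb R^m)\to\mathbb R^n$ which is invertible on $T$. Consider the polynomial map

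$$\Psi(v,y^1,\dots,y^M)=t^{-1}\Big(\big(A(\lambda^a)y^a\wedge\{v-\phi(\cdot,\lambda^a)\}\big)_a,\ \ell(v)\Big),$$

where $v\in C(S,\mathbb R^m)$ and $y^a\in w^a+(w^a)^\perp$.

As $t\to0$, the function $t^{-1}\{\phi(\cdot,\lambda_0)-\phi(\cdot,\lambda^a)\}$ tends uniformly to $Aw^a$. Use this with (α) and (16). When $t$ is small and $\lambda$ is near $\lambda_0$, there are unique $y^a(\lambda)$ such that $G(\lambda)=(\phi(\cdot,\lambda),y^1(\lambda),\dots,y^M(\lambda))$ satisfies

$$\Psi(G(\lambda))=\big(0,\ t^{-1}\ell(\phi(\cdot,\lambda))\big). \tag{18}$$

They are continuous in $\lambda$, and $y^a(\lambda_0)\to w^a$ as $t\to0$.

Write increments of the variables as $(tv',\eta^1,\dots,\eta^M)$. As $t\to0$, the derivative of $\Psi$ at $G(\lambda_0)$ tends in norm to the operator

$$(v',\eta)\mapsto\Big(\big(Aw^a\wedge(v'-A\eta^a)\big)_a,\ \ell(v')\Big).$$

This operator is injective, by (β) and (α). The map (17) has a bounded left inverse, given at each $x$ by least squares. Since there are only finitely many further variables, the whole operator has a bounded left inverse too. That property is open. So for some fixed $t$ the derivative of $\Psi$ has a bounded left inverse $\Pi$.

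By the inverse function theorem, $\Pi\Psi$ has an analytic inverse near $G(\lambda_0)$. Equation (18) then expresses $\phi(\cdot,\lambda)$ as an analytic function of $\mu=\ell(\phi(\cdot,\lambda))$, and $\mu$ is a continuously differentiable coordinate system near $\lambda_0$.

The changes between two such systems are analytic, since each is a linear function of $\phi$. They therefore give $L$ a smooth structure in which (d) holds. Statement 2 is unaffected and excludes (II). By Theorem 1 the family is linear-fractional. ∎

## 8. Proof of Theorem 3

If the family lies in an affine space of dimension $k$, every difference of two members is of the form $Ay$. The argument following (9) then shows that stationary points are best.

Conversely, assume that stationary points are always best. Fix $\lambda$. Now $A_x$ is a complex linear form and $B_x$ is a complex quadratic form. Take a minimal relation

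$$\sum_{j=1}^rc_jA_{x_j}=0,$$

with distinct $x_j$ and non-zero complex $c_j$. We claim that $Q(w)=\sum c_jB_{x_j}(w)$ vanishes identically.

By minimality, the map $w\mapsto(c_jA_{x_j}w)_j$ is onto the hyperplane of $\mathbb C^r$ in which the coordinates sum to zero. Hence the real subspace $V$, on which all the $c_jA_{x_j}w$ are real, satisfies $V+iV=\mathbb C^k$. If the claim is false, then $Q(w)\ne0$ for some $w\in V$.

Choose $\eta$ with $|\eta|=1$ and $i\eta Q(w)>0$. Replace $w$ by $\eta w$, and each $c_j$ by $ic_j/\eta$. Then every $c_jA_{x_j}w$ is imaginary, and $Q(w)>0$. Choose $z$ so that

$$c_j\{B_{x_j}(w)+A_{x_j}z\}=Q(w)/r\quad\text{for all }j .$$

For $\lambda'=\lambda+tw+\frac12t^2z$ and small $t\neq0$,

$$\operatorname{Re}\big[c_j\{\phi(x_j,\lambda')-\phi(x_j,\lambda)\}\big]=t^2Q(w)/(2r)+o(t^2)>0 .$$

Apply Lemma 3 with $\sigma_j=\bar c_j/|c_j|$. The point $\lambda$ satisfies (1) with weights $|c_j|$, but it is not best. This contradiction proves the claim.

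Minimal relations span all relations, so every second derivative of $\phi$ lies in $T$. Along any path in $L$ the first derivatives therefore satisfy a homogeneous linear differential system. It follows that $T$ is independent of $\lambda$, and the family lies in a translate of $T$. The last assertion of the theorem now follows from Theorem 1. ∎

## 9. An application of the theorems

In the example of Section 1, conditions (6) and (7) hold at $\lambda=0$ with

$$w=1,\quad z=0,\qquad x_1=1,\ \sigma_1=i,\qquad x_2=-1,\ \sigma_2=-i .$$

For real $\lambda$, the values at the two ends of the interval trace parabolas which bend in opposite directions. Section 6 turns this bending into infinitely many false minima. The same happens for the two most used complex families.

**Corollary.** Let $S\subset\mathbb C$ be compact and connected, with more than one point. Consider either complex rational functions of a fixed type whose denominator degree is at least one, or sums $\sum_{j=1}^la_je^{b_jx}$ with fixed $l\geq1$ and free complex $a_j,b_j$. Then (II) holds. If $S$ is the closed unit disc, then for each $N$ some *polynomial* $f$ has at least $N$ locally best approximations which are not best.

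*Proof.* Let $L$ be a small ball about a non-degenerate member of the family. For rational functions this means a monic denominator of full degree, prime to the numerator and without zeros in $S$. For exponential sums it means non-zero $a_j$ and distinct $b_j$. Then (a)–(c) hold. The family spans an infinite-dimensional space, because the poles or exponents vary. So Theorem 3 gives (II).

For the disc, apply Section 6 on the unit circle, which carries the maximum of every analytic error function. For each point $\xi$ of $X_1,\dots,X_N$ take a function $\psi_\xi$, analytic in the disc and continuous on its closure, such that:

- $\psi_\xi(\xi)=1$;
- all its values lie within $\delta$ of $[0,1]$;
- $|\psi_\xi(x)|<\delta$ when $|x-\xi|\geq\delta$.

To obtain it, map the disc conformally onto a thin ellipse with major axis $[0,1]$, sending $-\xi$ to $0$ and $\xi$ to $1$. Precede this by an automorphism which fixes $\pm\xi$ and moves points towards $-\xi$.

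Put

$$g=u_0+\sum_\xi\{f(\xi)-u_0(\xi)\}\psi_\xi .$$

Near $\xi$, the values of $g$ are close to the segment from $u_0(\xi)$ to $f(\xi)$, which lies in $W(\xi)$. Elsewhere $g$ is close to $u_0$. So $g$ satisfies (15) when $\delta$ is small, and so does any polynomial close enough to $g$. ∎

## 10. Extensions to the theorems

*Local use.* To obtain (II) it is enough to find a closed subset of $S$, and a connected open subset of $L$, on which (a)–(d) hold and the family is not linear-fractional. The family must be continuously differentiable in $\lambda$ on the whole of $S$. The points $x_i$ and $\xi$ of Section 6 are then chosen in the subset, and $f$ is extended to all of $S$ as before. Degenerate parameters elsewhere, or further components of $S$, do not rescue a family.

*Uniqueness.* Let $\phi$ satisfy (a)–(c) and map $L$ homeomorphically onto a relatively open part of a set $\mathcal M\subset C(S,\mathbb R^m)$. Suppose that, for every $f$, each minimizing sequence in $\mathcal M$ has a subsequence converging in $\mathcal M$. If $\phi$ is not linear-fractional, some $f$ has two best approximations in $\mathcal M$.

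This follows from Theorem 2 by a standard argument. Take $u$ locally best but not best for some $f$, and put $f_s=u+s(f-u)$ for $0<s\le1$. By the triangle inequality, anything better than $u$ for $f_s$ is better for $f$. It therefore lies at least a fixed distance $\delta$ from $u$, and so $u$ is best for small $s$. Let $s^*<1$ be the largest $s$ for which $u$ is best. Better approximations to $f_s$, as $s$ decreases to $s^*$, form a minimizing sequence for $f_{s^*}$. A limit of this sequence is a second best approximation.

*The assumptions (b) and (c) are needed.* In each of the next two families, every difference $\Delta$ admits a $y$ for which $A_xy$ is a positive multiple of $\Delta(x)$ at every $x$. Stationary points are therefore best.

The first is $e^{\lambda x}$, with $\lambda$ real and $1\le x\le2$, regarded as complex valued. It violates only (c). It is not linear-fractional, because $e^{2\lambda}$ is not a Möbius function of $e^\lambda$.

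The second has three real parameters. It equals $\lambda_1+i\lambda_2$ on one interval and $e^{\lambda_1}+i\lambda_3$ on a disjoint interval, so it violates only (b). If it were linear-fractional, restriction to a line in the space of $\theta$ would make $e^{\lambda_1}$ a Möbius function of $\lambda_1$.

*Infinitely many parameters.* Theorem 3 depends on $k$ being finite. The meromorphic functions with at most $l$ poles in the disc are a non-linear family for which Adamyan, Arov and Krein (1971) obtained a complete global theory. On the circle these functions can be written with a positive trigonometric polynomial as denominator. So this exception also has the form (2), with infinitely many terms in the numerator.

## 11. Conclusion

Under (a)–(c), the first-order conditions characterize best approximations for just one kind of family. For that kind the inequality $|f-\phi|\le h$ becomes $|qf-p|\le hq$, which is convex in $\theta$. Under (d) as well, the linear system (3) decides whether a given family is of this kind. When it is not, the number of false minima cannot be bounded independently of $f$.

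The theorems do not treat real valued families, for which (c) fails, or optima on the boundary of $L$. The functions $f$ constructed in Section 6 may also be far from the family. Nothing proved here prevents a local method from succeeding when $f$ can be approximated closely.
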